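# Can Task Conflict Localize a Feature?

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing an attention head can improve a model on one task. Nguyen, Bair and Kolter (2026) explain this in a softmax attention model trained on two conflicting tasks, where full-batch gradient descent from vanishing initialization puts each feature in one head. In their analysis the conflict plays no part in choosing the allocation. Under stochastic gradient descent (SGD), however, the conflict is a permanent source of noise. We ask *where this noise moves the features*, and answer in the small-step, long-time limit. With $H$ heads there is a sharp threshold $H\gamma_1$, for an explicit constant $\gamma_1\approx0.389$. A feature whose coefficient exceeds it localizes *from almost every initialization, of any scale*: all heads but one carry less than $\gamma_1$. Below it, the even split is stable. In the original three-head model, SGD spreads weak features exactly evenly, undoing the localization produced by small initialization. It can therefore both create and erase beneficial ablations. The transition disappears if attention is linearized or if query and key are merged.

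## 1 Introduction

Attention heads contribute unequally to a model's capabilities. Many can be pruned at little cost (Michel et al., 2019), while a few are critical for particular tasks (Bair et al., 2026). Nguyen et al. (2026) study heads whose removal *improves* a task, and call this Capability Enhancement Localization (CEL).

Their explanation has two separate ingredients. Task conflict makes a feature harmful to one task, and small initialization places that feature in a single head. Training uses the full gradient, so it stops at the joint optimum and preserves the outcome of an early race between heads.

A sampled gradient does not vanish there, because the two tasks still pull in opposite directions. This suggests a question: *can the conflict itself decide which heads carry a feature, and does it strengthen or destroy localization?*

Earlier results point to destruction. Gradient noise favors flat minima, and flatness favors equal sharing among parallel units in the models of Gatmiry et al. (2024) and Kim and Lee (2026). We show that for softmax attention this holds only up to a threshold, beyond which the same preference for flatness forces one head to dominate.

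**Contribution.** We keep the model of Nguyen et al., allow any number of heads, and train with minibatch SGD.

1. In Theorem 1, we classify the long-run allocation for almost every initialization and find the exact threshold above which localization is almost sure. No small initialization is needed.
2. In Theorem 2, we show that the three-head allocation produced by small initialization never persists. Every losing head acquires a share, and weak features end up divided equally.
3. In Theorem 3, we show that SGD creates CEL for strong features at every initialization scale. For weak features it can first produce CEL and then erase it.

## 2 Related Work

**Localization during fitting.** Shi et al. (2022) study winner-take-all dynamics in linear networks with parallel pathways. Nguyen et al. (2026) prove localization for softmax attention with small initialization, and Sagitova et al. (2026) analyze head specialization in a high-dimensional model. These works concern the phase in which the loss decreases. Our mechanism acts after the loss is essentially optimal.

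**Noise and flatness.** Label noise drives SGD toward minima with a small Hessian trace (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022), building on Katzenberger (1991), derive the limiting flow on the manifold of minima. Our approximation of SGD is an instance of their method. Noise is also known to balance factors (Ziyin et al., 2024) and to switch units off (Chen et al., 2023). Our contribution is the global analysis of the limiting flow, whose objective here is nonconvex and has unbounded sublevel sets.

**Flatness and equal sharing.** The closest results find symmetric solutions. For two-layer tanh networks on one data point, Blanc et al. (2020) show that the nonzero units at a stationary point agree up to sign. Gatmiry et al. (2024) prove global convergence to neurons that agree on the data, for a class of activations with positive first and third derivatives. Kim and Lee (2026) show that equal splitting minimizes sharpness in balanced deep linear pathways, and study rebalancing by large steps. We prove global convergence in a model where equal splitting becomes unstable. The resulting state, with one component absorbing the excess over a common background, resembles condensation in zero-range processes (Evans and Hanney, 2005).

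## 3 Motivation: Task Conflict Is Gradient Noise

### 3.1 Tasks, attention model, and training

**Data and tasks.** Let $U_0,U_1,U_2$ be independent uniform signs. Fix $a,b_1,b_2>0$ and put $t=a/2$. The two equally likely tasks are
$$A:\ X=(U_0,U_1,0),\ Y=b_1U_1,\qquad B:\ X=(U_0,0,U_2),\ Y=aU_0+b_2U_2.$$
They disagree about feature $0$.

**Attention model.** There are $H\ge2$ heads with diagonal query, key, value and output matrices. Nguyen et al. take $H=3$. For feature $j$, head $h$ has parameters $\theta_{hj}=(q,k,v,o)$. It attends to two memory tokens, with logits $\pm X_jqk$ and values $\pm v$, and multiplies the result by $o$. All outputs are summed. Since $X_j\in\{-1,0,1\}$, the prediction is
$$f(X)=\sum_{j=0}^2w_jX_j,\qquad w_j=\sum_{h=1}^Hc(\theta_{hj}),\qquad c(q,k,v,o)=vo\tanh(qk).$$
We say that head $h$ *carries* $c(\theta_{hj})$. Ablating a head deletes its terms. The squared risks are
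$$R_A=w_0^2+(w_1-b_1)^2,\qquad R_B=(w_0-a)^2+(w_2-b_2)^2.$$
Their sum is minimized at $w^\star=(\beta_0,\beta_1,\beta_2)=(t,b_1,b_2)$, where both equal $t^2$.

**Training.** Each step draws $M$ independent examples and descends their average half-squared error with step size $\eta$. The block $\theta_j=(\theta_{hj})_h\in\mathbb R^{4H}$ is updated by
$$\theta_j^{n+1}=\theta_j^n+\eta\,\xi_j^n\,\nabla w_j(\theta_j^n),\qquad \xi_j^n=\frac1M\sum_{i=1}^M\big(Y^{(i)}-f(X^{(i)})\big)X^{(i)}_j .$$

### 3.2 The joint optimum is not a resting point

At $w^\star$, the error $Y-f(X)$ is $-tU_0$ on task $A$ and $tU_0$ on task $B$. Put $p=(1,\frac12,\frac12)$ and $\sigma_j^2=p_jt^2/M$. Conditionally on the past, and for bounded $w^n$,
$$\mathbb E\,\xi_j^n=p_j(\beta_j-w_j^n),\qquad \mathbb E\,(\xi_j^n)^2=\sigma_j^2+O(\|w^n-w^\star\|).\tag{1}$$
The labels are noiseless, so this variance is due entirely to the conflict. It reaches all three features.

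## 4 A Theory of Conflict-Induced Localization

When discussing one feature we drop $j$, and write $\beta>0$ for its target. All proofs are in the appendix.

### 4.1 SGD keeps reallocating after it fits

Let $\mathcal M=\{w=\beta\}\subset\mathbb R^{4H}$ and $\Psi=\|\nabla w\|^2$. On $\mathcal M$, the function $\Psi$ is proportional to this feature's contribution to the Hessian trace of the loss. Let $P$ be the orthogonal projection onto the tangent space of $\mathcal M$.

**Proposition 1 (Fast and slow phases).** *For almost every initialization, the following hold for each feature.*

1. *The orbit of $\nabla w$ through $\theta^0$ meets $\mathcal M$ at one point $\Pi(\theta^0)$. This is the limit of full-batch gradient flow.*
2. *The slow flow*
$$\dot{\bar\theta}=-\tfrac14P\nabla\Psi(\bar\theta),\qquad\bar\theta(0)=\Pi(\theta^0),\tag{2}$$
*is bounded and converges to a point $\theta^\infty$.*
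3. *For all $0<\tau_0<\tau_1$, in probability as $\eta\to0$,*
$$\max_{\tau_0\le n\eta^2\le\tau_1}\|\theta^n-\bar\theta(\sigma^2\eta^2n)\|\to0.$$

We call $\theta^\infty$ the *long-run limit*. It is a deterministic function of the initial block. For comparison, here is the allocation before the noise acts.

**Proposition 2 (End of the fast phase).** *Let $\theta^0=\alpha Z$ with $Z$ standard Gaussian. Almost surely, the following hold at $\Pi(\theta^0)$.*

1. *For fixed $\beta$ and $\alpha\to0$, one head carries $\beta-o(1)$ and the others carry $o(1)$.*
2. *For fixed $\alpha$ and $\beta\to\infty$, the fraction of $\beta$ carried by each head has a positive limit.*

Part 1 is the gradient-flow version of the localization theorem of Nguyen et al. Part 2 shows that a strong feature cannot substitute for small initialization in that theorem.

### 4.2 The cost of a head is convex, then concave

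Define the least sharpness cost of carrying $\gamma\ge0$ in one head by
$$\phi(\gamma)=\tfrac12\min\{\|\nabla c\|^2:\ c=\gamma\}.$$

**Proposition 3 (Exact cost).** *For $x>0$, put $T=\tanh x$ and $D=2x(1+T^2)-T$. Then*
$$\gamma(x)=\frac{T^3}{(1-T^2)D},\qquad \phi'(\gamma(x))=\frac{T(4x-T)}{D},$$
*where $\gamma(\cdot)$ is an increasing bijection of $(0,\infty)$. Let $x_0,x_1$ be the unique positive solutions of*
$$e^{2x_0}=1+4x_0,\qquad \frac{\sinh 2x_1}{2x_1}+\frac{\sinh^2x_1}{4x_1^2}=2,$$
*and set $\gamma_0=\gamma(x_0)\approx0.230$ and $\gamma_1=\gamma(x_1)\approx0.389$. Then $\phi''$ is positive on $(0,\gamma_1)$, has a simple zero at $\gamma_1$, and is negative afterwards. Moreover $\phi'(0+)=0$ and $\phi'(\gamma_0)=\phi'(\infty)=1$.*

Thus each $\gamma>\gamma_1$ has a unique partner $\chi(\gamma)\in(\gamma_0,\gamma_1)$ with the same marginal cost $\phi'$, and $\chi(\gamma)\to\gamma_0$ as $\gamma\to\infty$. Define
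$$\beta_-(H)=\inf_{\gamma>\gamma_1}\big[\gamma+(H-1)\chi(\gamma)\big]\ \ge\ \gamma_1+(H-1)\gamma_0 .$$

**Two common simplifications remove the concave part.** If $\tanh x$ is replaced by $x$, or if $qk$ is trained as one parameter, then $\phi$ is strictly convex (Appendix A.2). Equal marginal costs then force equal shares.

### 4.3 SGD localizes strong features

**Theorem 1 (Conflict-induced localization).** *Fix $H\ge2$ and $\beta>0$.*

1. **Classification.** *For almost every initialization, each head in the long-run limit is either silent ($c=0$ and $\nabla c=0$) or active ($c>0$). The allocation has one of two forms.*
   - *Even: the $\ell$ active heads each carry $\beta/\ell\le\gamma_1$.*
   - *Localized: one dominant head carries some $\gamma>\gamma_1$, and every other active head carries $\chi(\gamma)$.*
2. **Localization.** *If $\beta>H\gamma_1$, the limit is localized for almost every initialization, and $\gamma>\beta-(H-1)\gamma_1$. Also $\gamma/\beta\ge1-\gamma_0/\gamma_1-o(1)$ as $H\to\infty$, uniformly in $\beta>H\gamma_1$.*
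3. **Sharpness of the threshold.** *If $\beta<H\gamma_1$, the even split over all $H$ heads is reached from a nonempty open set of initializations. If $\beta>\beta_-(H)$, so is a localized state with all heads active. For $H\ge3$ we have $\beta_-(H)<H\gamma_1$, so the two coexist on an interval.*

**Interpretation of Theorem 1.** As $\beta$ grows, gradient flow leaves an amount of order $\beta$ in every head. SGD leaves less than $0.39$ in every head but one. The transition is also abrupt. Just below the threshold each head can hold a fraction $1/H$. Just above it, for large $H$, one head must hold more than $40\%$.

### 4.4 SGD spreads weak features

Small initialization leaves the losing heads nearly silent. They do not stay that way.

**Theorem 2 (Losing heads recover).** *For every $H$ and $\beta$ there is $\varepsilon>0$ with the following property. For almost every $\theta^0$ with $\|\theta^0\|\le\varepsilon$, the number $\ell$ of active heads in the long-run limit satisfies*
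$$\ell=H\qquad\text{or}\qquad \ell>\max\{2,\ \beta/\gamma_0\}.$$
*In particular, for $H=3$ every head carries at least $\min\{\beta/3,\gamma_0\}$. If also $\beta<\beta_-(3)$, every head carries exactly $\beta/3$.*

Numerically, $\beta_-(3)\approx1.14$ and $3\gamma_1\approx1.17$. For the original model with small initialization, Theorems 1 and 2 therefore decide the outcome outside a narrow window, inside which both outcomes are stable.

### 4.5 SGD creates and erases beneficial ablations

**Theorem 3 (Long-run head ablation).** *Initialize all parameters independently from $N(0,\alpha^2)$.*

1. **Creation.** *Let $t,b_1>H\gamma_1$, and let $\alpha>0$ be arbitrary. With probability at least $1-1/H$, the long-run limit has a head whose ablation gives*
$$R_A<\big((H-1)^2+1\big)\gamma_1^2<t^2,\qquad R_B>\big(a-(H-1)\gamma_1\big)^2>t^2 .$$
2. **Erasure.** *Let $H=3$ and $\sqrt5\,t<b_1<\beta_-(3)$, and let $\alpha\to0$. With probability at least $2/3-o(1)$, ablating one head at the end of the fast phase lowers $R_A$ from $t^2$ to $o(1)$. With probability $1-o(1)$, ablating any nonempty set of heads in the long-run limit strictly increases both risks.*

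**Interpretation of Theorem 3.** For three heads, part 1 brings the risk of task $A$ below $0.76$, however large $t$ and $b_1$ are. Under gradient flow from the same initialization, Proposition 2 shows that every nonempty ablation leaves a risk of order at least $b_1^2$. Part 2 applies, for example, to $a=0.6$ and $b_1=0.8$. There CEL appears and then vanishes while the intact predictor stays the same.

## 5 Discussion and Limitations

**Order of limits.** We first send $\eta\to0$ on the time scale $\eta^{-2}$, and then let the rescaled time grow. We give no rates, and we do not describe the stationary law at a fixed step size. The conflict sets the speed of the slow phase, while $\beta_j$ determines which allocations are stable.

**Undetermined cases.** We do not identify the basins inside the coexistence window. Outside the cases covered by Theorem 2, we do not determine how many heads are silent.

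**Scope.** The fixed encoding and diagonal weights are inherited from Nguyen et al. We report no experiments and make no claim about language models.

## 6 Conclusion and Future Work

In this model, task conflict both makes a feature harmful and moves it between heads. The noise it generates concentrates strong features and spreads weak ones, with a threshold set by one inflection point of the softmax cost. It would be useful to know whether a similar threshold holds for dense weights or adaptive optimizers, and whether beneficial ablations in real models change during long plateaus of the loss.

## References

- A. Bair, Y. E. Xu, M. Sun, J. Z. Kolter. Compressed sensing for capability localization in large language models. arXiv:2603.03335, 2026.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
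- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- M. R. Evans, T. Hanney. Nonequilibrium statistical mechanics of the zero-range process and related models. J. Phys. A 38, 2005.
- K. Gatmiry, Z. Li, S. J. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.
- G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. 19, 1991.
- H.-S. Kim, S. Lee. Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway. ICML, 2026.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program. 176, 2019.
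- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna, 1984.
- P. Michel, O. Levy, G. Neubig. Are sixteen heads really better than one? NeurIPS, 2019.
- A. T. Nguyen, A. Bair, Z. Kolter. Can capability enhancement be localized? arXiv:2610.21294, 2026.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads: Insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
- J. Shi, E. Shea-Brown, M. Buice. Learning dynamics of deep linear networks with multiple pathways. NeurIPS, 2022.
- L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

## A Omitted Proofs for Section 4

### A.1 Notation and cited results

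For one head, write
$$x=qk,\quad y=vo,\quad Q=q^2+k^2,\quad V=v^2+o^2,\quad d=q^2-k^2,\quad e=v^2-o^2,$$
and put $T=\tanh x$ and $S=1-T^2$. Then $Q^2=4x^2+d^2$, $V^2=4y^2+e^2$, $c=yT$, and
$$\psi:=\|\nabla c\|^2=VT^2+y^2QS^2,\qquad \Psi=\sum_h\psi_h .$$
Flipping the signs of any two parameters preserves $c$ and all the dynamics. The letter $C$ denotes constants that may change between uses.

We use three results from the literature.

- **(F1)** For an analytic function on an analytic Riemannian manifold, a gradient trajectory that stays in a compact set converges to a critical point. All critical points sufficiently near a given one have the same value (Łojasiewicz, 1984).
- **(F2)** Let $g$ be a $C^1$ self-map of a manifold with $Dg$ everywhere invertible. The points whose orbits converge to a fixed point at which $Dg$ has spectral radius above $1$ form a null set (Lee et al., 2019).
- **(F3)** The gradient ascent flow of $qkvo$ from a standard Gaussian point almost surely blows up in finite time, with $qkvo\to+\infty$. Independent copies have distinct blow-up times almost surely (Nguyen et al., 2026, the lemma on early competition among heads).

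### A.2 Proof of Proposition 3

**Step 1: Reduction to one variable.** Suppose $|c|=\gamma>0$, and take $T>0$ by symmetry. Since $Q\ge2|x|$ and $V\ge2|y|$,
$$\psi/2\ \ge\ \gamma T+\gamma^2m(T),\qquad m(T)=xS^2/T^2,\tag{3}$$
with equality exactly when $d=e=0$. Expanding $x=\operatorname{artanh}T$ gives
$$m(T)=\frac1T-\frac53T+\sum_{n\ge2}\frac{8\,T^{2n-1}}{(2n+1)(2n-1)(2n-3)}.\tag{4}$$
Hence $m''>0$, and $u:=-m'=SD/T^3$ decreases from $\infty$ to $0$ on $(0,1)$. The right side of (3) has a unique minimizer, given by $\gamma u(T)=1$. This is the formula for $\gamma(x)$.

It follows that $\phi$ is analytic on $(0,\infty)$, with
$$\phi'(\gamma)=T+2\gamma m(T)=T-\frac{2m}{m'}=\frac{T(4x-T)}D>0.\tag{5}$$
This gives the limits of $\phi'$, and $\phi(\gamma)\sim2\gamma^{3/2}$ as $\gamma\to0$. The identity
$$\phi'-1=\frac{(1-T)^2(e^{2x}-1-4x)}{2D}$$
identifies $\gamma_0$.

**Step 2: The inflection point.** Differentiating (5),
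$$\frac{d\phi'}{dT}=\frac{2mm''}{m'^2}-1=\frac{4m^{3/2}}{m'^2}\,(\sqrt m)''.\tag{6}$$
Using $\sqrt m=\sqrt x\,(1/T-T)$ and $dx/dT=1/S$, we get
$$(\sqrt m)''=\frac{2\sqrt x}{T^3}-\frac1{\sqrt x\,ST^2}-\frac1{4x^{3/2}ST}=\frac{\sqrt x}{T^3}\Big[2-\frac{\sinh2x}{2x}-\frac{\sinh^2x}{4x^2}\Big].$$
The bracket has negative derivative for $x>0$ and runs from $3/4$ to $-\infty$. ∎

For linear attention, the same reduction gives $m=1/T$ on $(0,\infty)$. For merged query and key it gives $m=\frac12(1/T-T)^2$ on $(0,1)$. In both cases $(\sqrt m)''>0$, so (6) gives $\phi''>0$.

### A.3 Proof of Proposition 1

**Step 1: The fast flow.** The flow $\theta'=\nabla w$ acts on each head separately. It is complete, because $|v'|+|o'|\le|v|+|o|$ and $|q'|+|k'|\le|y|(|q|+|k|)$. It conserves $d$ and $e$, and satisfies
$$x'=ySQ,\qquad y'=TV,\qquad V'=4c,\qquad c'=\psi\ge2\phi(|c|).$$
Define
$$G(x,d)=Q+\int_0^{2|x|}\frac{\sinh s-s}{\sqrt{s^2+d^2}}\,ds,\qquad I=G-V.\tag{7}$$
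Since $\partial_xG=2\sinh(2x)/Q=4T/(SQ)$, the quantity $I$ is also conserved.

From now on assume $de\ne0$ for every head, which excludes a null set. The bound on $c'$ shows that $\lim c\le0$ backward in time. Forward in time, either $c\to\infty$ or $c\le0$ forever.

In the second case, either $x=y=0$, or $xy<0$ forever and both $|x|$ and $|y|$ decrease. They then tend to zero, because $|x'|\ge|yd|S$ and $|y'|\ge|Te|$. Hence $I=|d|-|e|$, that is, $2\min(v^2,o^2)=G-|d|$. This is a null condition on $(v,o)$ for each $(q,k)$.

So almost every orbit crosses $\mathcal M$. It crosses once and transversally, since $\Psi\ge2\phi(\beta/H)>0$ on $\mathcal M$. The flow therefore identifies $\mathcal M\times\mathbb R$ diffeomorphically with an open set $\mathcal U$ of full measure. In particular, $\Pi$ is smooth on $\mathcal U$ and pulls null sets back to null sets. Gradient flow has velocity $p(\beta-w)\nabla w$, so it converges to $\Pi(\theta^0)$.

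**Step 2: Equations of the slow flow.** Write (2) as $\dot\theta=-\frac14\nabla\Psi+\mu\nabla w$, with multiplier $\mu$. For each head,
$$\tfrac{d}{d\tau}(q\pm k)=\big(-\tfrac12y^2S^2\pm F_1\big)(q\pm k),\qquad \tfrac{d}{d\tau}(v\pm o)=\big(-\tfrac12T^2\pm F_2\big)(v\pm o),\tag{8}$$
where
$$F_1=S\big(\mu y-\tfrac12VT+y^2QST\big),\qquad F_2=\mu T-\tfrac12yQS^2 .$$
Consequently
$$\begin{aligned}\dot x&=-y^2S^2x+F_1Q,&\dot Q&=-y^2S^2Q+4F_1x,&\dot d&=-y^2S^2d,\\ \dot y&=-T^2y+F_2V,&\dot V&=4\mu c-VT^2-2y^2QS^2,&\dot e&=-T^2e.\end{aligned}\tag{9}$$
The constraint $\sum_h\dot c_h=0$ gives
$$\mu\Psi=\sum_h\big(xy^3S^3+yT^3+QVyTS^2-y^3Q^2S^3T\big).\tag{10}$$
The quantities $\Psi$, $|d|$ and $|e|$ do not increase. Therefore each $|c|$ is bounded, and so is each $QS\le(2|x|+|d|)S$.

**Step 3: The values stay bounded.** The last three terms in (10) are bounded in absolute value by
$$|c|,\qquad 2\psi+|ec|\,QS,\qquad |c|\,\psi\,QS,$$
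where the middle bound uses $V\le2|y|+|e|$. The first term is at most $V\psi/4$ in absolute value. Hence $|\mu|\le V_{\max}/4+C$, where $V_{\max}=\max_hV_h$.

Consider a head attaining $V_{\max}$. We have $T^2\le\Psi(0)/V$ and $|y|\ge(V-|e|)/2$. So (9) gives, as $V\to\infty$,
$$\dot V\le4|xy|\big(|\mu|-|y|S^2\big)\le4|xy|\big(V/4+C-(\tfrac12-o(1))V\big)\le0 .$$
Thus $V_{\max}$ is bounded, and so is $\mu$.

**Step 4: The logits stay bounded.** Let $J=1/(SQ)-V/2$. By (9),
$$\frac d{d\tau}\frac1{SQ}=\frac{F_1}S\Big(2T-\frac{4x}{Q^2}\Big)+\frac{y^2S(1-2xT)}Q .$$
By Step 3, $y^2\le CV$ and $|F_1/S|\le CV$. As $|x|\to\infty$ we have $QS\to0$, so the right side equals $2\mu c-VT^2+o(1)V$. Subtracting $\dot V/2$ cancels the multiplier:
$$\dot J=-V\big(T^2/2+o(1)\big).$$
Hence $\dot J\le0$ when $|x|\ge L$, for some constant $L$. At $|x|=L$ we have $J\le\cosh^2(L)/(2L)$, while $J\to\infty$ as $|x|\to\infty$. So $x$ is bounded. The whole trajectory is bounded, and (F1) proves part 2.

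**Step 5: The residual of SGD.** For each feature, take a compact neighborhood in $\mathcal U$ of two paths: the orbit segment from $\theta^0$ to $\Pi(\theta^0)$, and $\bar\theta([0,\sigma^2\tau_1])$. Stop when a block leaves its neighborhood or $n\eta^2$ exceeds $\tau_1$. Until then, $\xi^n$ is bounded and $p\Psi\ge\nu$ for some $\nu>0$.

By (1), the residual $r^n=\beta-w^n$ satisfies
$$r^{n+1}=(1-\eta p\Psi^n)r^n+\eta\zeta^n+O(\eta^2),$$
with bounded martingale differences $\zeta^n$. The same recursion holds for
$$\Delta^n=r^n-r^0\prod_{i<n}(1-\eta p\Psi^i),\qquad \Delta^0=0.$$

Put $\delta=\eta^{1/3}$. If $\Delta$ reaches $3\delta$, it does so over an interval of some length $L$ that starts below $2\delta$ and stays above $\delta$. On this interval, $\sum\eta\zeta^n\ge\delta+L\eta\nu\delta/2$. By Azuma's inequality, this has probability at most $\exp(-\delta^2/(C\eta))$. A union bound over $O(\eta^{-4})$ intervals and both signs gives $\max|\Delta^n|\le3\delta$ with probability $1-o(1)$. In particular, $\eta^2\sum_n|r^n|=o(1)$ for every feature.

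**Step 6: Motion along $\mathcal M$.** Differentiating $D\Pi\,\nabla w=0$ along $\nabla w$ gives
$$D^2\Pi[\nabla w,\nabla w]=-\tfrac12D\Pi\,\nabla\Psi.$$
Also $D\Pi=P$ on $\mathcal M$. Thus $\Pi^n=\Pi(\theta^n)$ satisfies
$$\Pi^{n+1}-\Pi^n=-\tfrac14\eta^2(\xi^n)^2P\nabla\Psi(\Pi^n)+O(\eta^2|r^n|+\eta^3).$$
By (1), Step 5 and Doob's inequality, replacing $(\xi^n)^2$ by $\sigma^2$ changes the partial sums by $o(1)$, uniformly in probability. Gronwall's inequality then gives $\Pi^n=\bar\theta(\sigma^2\eta^2n)+o(1)$, up to and including the stopping step.

The pair $(\Pi,w)$ is a coordinate system on $\mathcal U$. In these coordinates, $\theta^n$ is within $o(1)$ of the orbit segment for $n\le\eta^{-3/2}$, and within $o(1)$ of $\bar\theta(\sigma^2\eta^2n)$ afterwards. So with probability $1-o(1)$ no block exits, which proves part 3. ∎

### A.4 Proof of Proposition 2

Let $s$ denote time along the fast flow.

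**Step 1: Small initialization.** As $\alpha\to0$, the rescaled path $\alpha^{-1}\theta_h(s/\alpha^2)$ converges to the flow in (F3), locally uniformly before blow-up. Let $s_1<s_2$ be the first two blow-up times. For any $L$, the leading head has $c\ge L\alpha^4$ at some rescaled time before $s_1$, once $\alpha$ is small.

On $(0,2\beta]$ we have $c'\ge2\phi(c)\ge c^{3/2}/C$. So the leader reaches $2\beta$ within a further rescaled time $2C/\sqrt L$. For large $L$ this happens before $(s_1+s_2)/2$, when the other heads still have parameters of size $O(\alpha)$. The orbit has crossed $\mathcal M$ by then, which proves part 1.

**Step 2: Large target.** Almost surely, every head eventually has $c>0$, and we may then take its four parameters positive. From then on $x$ increases, and $y'\ge2Ty$ makes $y$ grow exponentially. Since $(\sinh^2x)'=2TyQ\ge4Txy$, the function $1-T$ is integrable.

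Now $(v\pm o)'=\pm T(v\pm o)$ and $4y=(v+o)^2-(v-o)^2$. Hence $\exp(-2s)\,c(s)$ has a finite positive limit for every head. The crossing time tends to infinity with $\beta$, which proves part 2. ∎

### A.5 Proof of Theorem 1

**Step 1: Critical points.** Consider a critical point of $\Psi$ on $\mathcal M$, and put $\lambda=2\mu$. A head with $\psi=0$ is silent. For any other head, $\dot V=0$ gives
$$4\mu c=VT^2+2y^2QS^2>0.$$
Some head has $c>0$. So $\mu>0$, and every non-silent head is active.

For an active head, $\dot d=\dot e=0$ gives $d=e=0$. Vary $(c,T)$ among such balanced parameters, where (3) is an equality. Stationarity of $\psi-2\lambda c$ gives $c\,u(|T|)=1$ and
$$\phi'(c)=\lambda.\tag{11}$$

**Step 2: At most one head exceeds $\gamma_1$.** Suppose two heads exceed $\gamma_1$. Transfer a small amount from one to the other, keeping both at minimal cost. This curve lies in $\mathcal M$, and $\Psi$ has negative second derivative along it by Proposition 3. The point is therefore a strict saddle.

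By (F2), applied to the time-one map of (2) and pulled back through $\Pi$, almost no initialization converges to a strict saddle. Since $\phi'$ is injective on $(0,\gamma_1]$, equation (11) now gives part 1.

**Step 3: Above the threshold.** An even state has $\beta\le H\gamma_1$. So for $\beta>H\gamma_1$ the limit is localized, and
$$\gamma+(H-1)\chi(\gamma)\ge\beta>H\gamma_1.$$
This gives the first bound in part 2. It also gives
$$\frac{\gamma-\gamma_1}{\gamma_1-\chi(\gamma)}>H-1.$$
The ratio is continuous, and it tends to $1$ as $\gamma\downarrow\gamma_1$ because the zero of $\phi''$ is simple. Hence $H\to\infty$ forces $\gamma\to\infty$ and $\chi(\gamma)\to\gamma_0$. Finally, $\gamma/\beta\ge1-\chi(\gamma)/\gamma_1$.

**Step 4: Stable states.** A strict local minimum of $\sum_h\phi(c_h)$ on $\{\sum_hc_h=\beta\}$, with all $c_h>0$, lifts by (3) to a strict local minimum of $\Psi$ on $\mathcal M$. By (F1) this is an isolated critical point, so it attracts a neighborhood. For $\beta<H\gamma_1$, the even split is such a minimum by strict convexity.

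Now let $\beta>\beta_-(H)$, and put $N(s)=s+(H-1)\chi(s)$. The analytic function $N-\beta$ takes a negative value and tends to $+\infty$. So it changes sign from negative to positive at some isolated zero $\gamma$.

Near the allocation $(\gamma,\chi(\gamma),\dots,\chi(\gamma))$, fix the large coefficient $s$. By strict convexity, the cost is uniquely minimized when the small coefficients are equal. The resulting function of $s$ has derivative
$$\phi'(\chi(s))-\phi'\Big(\frac{\beta-s}{H-1}\Big),$$
which has the sign of $N(s)-\beta$. This gives a strict local minimum.

Lastly, $N(\gamma_1+)=H\gamma_1$, and the right derivative of $N$ there is $2-H$. So $\beta_-(H)<H\gamma_1$ for $H\ge3$. ∎

### A.6 Proof of Theorem 2

Exclude the null sets above, and suppose that some head is silent in the limit. Throughout, $o(1)$ refers to $\varepsilon\to0$ and is uniform in time and in $\theta^0$. Applying (11) to the largest head gives
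$$\lambda\ge\lambda_0:=\min\{1,\phi'(\beta/H)\}>0.$$

At a silent point we have $V=0$, or $Q=0$, or $x=y=0$. In each case, direct differentiation shows that $\nabla^2c$ has eigenvalues $\pm\kappa,0,0$, where
$$\kappa^2=T^2+y^2+QV .$$

**Step 1: The silent head has $\kappa>0$.** Suppose $\kappa=0$. Then $de=0$ in the limit, so the head is not stationary. By uniqueness of solutions, $\psi>0$ at all finite times. For large times,
$$\dot c=\mu\psi-\tfrac12\nabla c^\top\nabla^2c\,\nabla c>0.$$
Thus $c$ increases to $0$, and we may assume $x>0>y$. For large times we then have
$$F_2\ge\mu T>0,\qquad F_1\le yS(\mu+cQS)\le\mu yS/2<0.$$

By (8), the function $\log\left|\frac{v+o}{v-o}\right|$ has derivative $2F_2$, and it stays negative because $y<0$. Likewise $\log\left|\frac{q+k}{q-k}\right|$ has derivative $2F_1$ and stays positive. So $T$ and $yS$ are integrable in time. They are bounded, so their squares are integrable too. By (9), $d$ and $e$ have nonzero limits, a contradiction.

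**Step 2: In fact $\kappa\ge\lambda$.** The unit eigenvector for $+\kappa$ is tangent to $\mathcal M$, since $\nabla c=0$ for this head. Along it, the Hessian of $\Psi$ on $\mathcal M$, namely $\nabla^2\Psi-2\lambda\nabla^2w$, equals $2\kappa(\kappa-\lambda)$. The limit is not a strict saddle, so $\kappa\ge\lambda$.

**Step 3: The start of the slow phase.** By conservation, $d$, $e$ and $I$ are $o(1)$ for every head at $\Pi(\theta^0)$. We claim that
$$\Psi(0)\le4\beta^{3/2}+o(1).\tag{12}$$
The fast flow runs forward, so $-o(1)\le c_h\le\beta+o(1)$. Since $I$ is bounded, (7) shows that $|x|$ is large exactly when $|y|$ is, and then $|c|$ would be large. So the points $\Pi(\theta^0)$ stay bounded as $\varepsilon\to0$.

At any limit point, $c_h\ge0$ and $d=e=I=0$. Hence
$$2|y|=\int_0^{2|x|}\frac{\sinh s}{s}\,ds,\qquad\text{so}\qquad |x|\le|y|\le|T|/S.$$
Using also $|x|S\le|T|$, we get
$$\psi=2|y|T^2+2y^2|x|S^2\le4c|T|\le4c^{3/2}.$$
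Summing over heads proves (12).

**Step 4: A lower barrier for $I$.** Along the slow flow, (7) and (9) give
$$\dot I=y^2S^2K-VT^2,\tag{13}$$
where
$$K=2Q\cosh2x-\frac{2x\sinh2x+d^2}Q+d^2\int_0^{2|x|}\frac{\sinh s-s}{(s^2+d^2)^{3/2}}\,ds .$$
Put $\rho=2|x|$ and $z=\sinh\rho/\rho\in[1,\cosh\rho]$. Then
$$K\ge Q(2\cosh\rho-z),\qquad QG\ge\rho^2+\int_0^\rho(\sinh s-s)\,ds=\cosh\rho-1+\tfrac{\rho^2}2.$$
Therefore
$$\begin{aligned}GK-\sinh^2\rho&\ge(\cosh\rho-1)(\cosh\rho-1-z)+\tfrac{\rho^2}2(2\cosh\rho-z)\\&\ge1-\cosh\rho+\tfrac{\rho^2}2\cosh\rho\ \ge\ 0 .\end{aligned}$$
If $I\le-|e|$, then $4y^2\ge V(V-|e|)\ge VG$. In that case (13) gives
$$\dot I\ge\tfrac14VS^2(GK-\sinh^2\rho)\ge0.$$
Thus $I\ge-o(1)$ at all times.

Suppose the silent head had $V\ne0$ in the limit. Then $x=0$, so $G=Q=|d|=o(1)$ and $V=G-I=o(1)$. This gives $\kappa=o(1)$, contradicting $\kappa\ge\lambda_0$. Hence its limit satisfies
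$$V=0,\qquad |T|=\kappa\ge\lambda.\tag{14}$$
In particular $\lambda<1$. By (11), all active heads carry $\beta/\ell<\gamma_0$. It remains to exclude $\ell\le2$.

**Step 5: An upper barrier for $I$.** Suppose $\ell\le2$, and let $T_*$ be the common limit of $|T|$ over the active heads. Since $\exp(1.27)>3.54$, we have $2x_0<1.27$, and so
$$T_*<\tanh x_0=\frac{2x_0}{1+2x_0}<0.56.$$
By (4),
$$T_*m(T_*)\ge1-\tfrac53T_*^2+\tfrac8{15}T_*^4>0.529.$$
Applying the AM–GM inequality to (5) gives
$$1>\lambda^2\ge8(\beta/\ell)\,T_*m(T_*)\ge2.11\beta .$$
Define $0<\bar x<\hat x$ by $\tanh^2\bar x=2.1\beta$ and $\tanh^2\hat x=2.11\beta$. We claim that $\dot I\le0$ whenever $|x|\ge\bar x$.

At $d=0$, the function $K$ equals
$$K_0=4|x|\cosh2x-\sinh2|x|=2|T|^3u(|T|)/S^2\ \ge\ 2|x|\cosh2x .$$
We have $0\le Q-2|x|\le|d|$, and the last term of $K$ is at most $d^2|x|\cosh2x$. So $K=(1+o(1))K_0$ uniformly on $|x|\ge\bar x$. With $y^2\le V|y|/2$, equation (13) gives
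$$\dot I\le VT^2\big[(1+o(1))\,|c|\,u(|T|)-1\big].$$
By (4), $T^2u(|T|)\le1+\frac53T^2-\frac85T^4<1.44$. By (12), $2|cT|\le\psi\le4\beta^{3/2}+o(1)$. Therefore
$$|c|\,u(|T|)\le2.88/2.1^{3/2}+o(1)<0.95+o(1),$$
which proves the claim.

When $|x|\le\bar x$, we have $I\le G(\bar x,0)+o(1)$. By the claim, this bound holds at all times. But (14) gives $I\ge G(\hat x,0)-o(1)$ in the limit. This is a contradiction for small $\varepsilon$, so $\ell>2$.

For $H=3$, all heads are therefore active. The remaining statements follow from the classification in Theorem 1, since a localized state with three active heads has $\beta\ge\beta_-(3)$. ∎

### A.7 Proof of Theorem 3

**Step 1: Creation.** By Theorem 1, features $0$ and $1$ almost surely have dominant heads $h_0$ and $h_1$. Each label is a permutation-equivariant function of its own initial block. So the labels are independent and uniform, and they differ with probability $1-1/H$.

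On that event, ablating $h_0$ leaves $0\le w_0<(H-1)\gamma_1$ and $0\le b_1-w_1<\gamma_1$. Substituting into $R_A$ and $R_B$, and using $t>H\gamma_1$, proves part 1.

**Step 2: Erasure.** The winners of features $0$ and $1$ in Proposition 2 are likewise independent and uniform. They differ with probability $2/3$, and ablating the first then gives $R_A=o(1)$.

With probability $1-o(1)$, Theorem 2 applies to both features. In the long-run limit, every head then carries $t/3$ and $b_1/3$. Removing a fraction $s\in\{\frac13,\frac23,1\}$ of the heads gives
$$R_A-t^2=s\big[s\,b_1^2-(2-s)t^2\big]>0,\qquad R_B\ge(1+s)^2t^2>t^2,$$
where the first inequality uses $b_1^2>5t^2$. ∎
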